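\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\def\H{\mathbb{H}}
\def\V{\mathbb{V}}
\def\U{\mathbb{U}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathrm{Q}}
\def\PP{\mathrm{P}}
\def\d{\,\mathrm{d}}
\def\wto{\rightharpoonup}

\begin{document}

\title{\textbf{Optimal Lipschitz feedback controls for SPDEs with fully local monotone coefficients: a short proof of a corrected existence theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
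\maketitle

\begin{abstract}
We give a short proof that a stochastic partial differential equation with fully local monotone coefficients, posed in a compact Gelfand triple $\V\subset\H\subset\V^*$, has an optimal control in every nonempty, pointwise bounded, weakly closed class of uniformly Lipschitz feedbacks. The drift is coercive with the usual growth, and the noise grows linearly in $\H$. The costs are nonnegative. The control cost is weakly lower semicontinuous on $\H$, and the terminal cost is lower semicontinuous on $\H$. The running cost is weakly lower semicontinuous on $\V$, or only norm lower semicontinuous if the drift satisfies Browder's condition (S). Zong (2025) stated the theorem for running and terminal costs that are merely norm lower semicontinuous on $\V$; we show by counterexamples that this version is false. The proof includes the well-posedness of the state equation and needs no tightness argument. It rests on the observation that, on bounded subsets of $\H$, coercivity makes fully local monotonicity one-sided.
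\end{abstract}

\section{Introduction}

Let $\V$ be a separable reflexive Banach space, embedded densely and compactly in a Hilbert space $\H$, and form the triple $\V\subset\H\subset\V^*$. We write $(\cdot,\cdot)$ for the scalar product of $\H$ and $\langle\cdot,\cdot\rangle$ for the duality. The noise $W$ is a cylindrical Wiener process on a separable Hilbert space $\U$, carried by a stochastic basis $(\Omega,\mathcal F,\{\mathcal F_t\},\P)$ with the usual conditions, and $L_2=L_2(\U,\H)$ denotes the Hilbert--Schmidt class. Fix $T>0$, $x\in\H$ and Borel maps $A:[0,T]\times\V\to\V^*$, $B:[0,T]\times\V\to L_2$. A feedback $\Phi:[0,T]\times\H\to\H$ determines a state through
\begin{equation}\label{state}
\mathrm dX_\Phi(t)=[A(t,X_\Phi(t))+\Phi(t,X_\Phi(t))]\d t+B(t,X_\Phi(t))\d W(t),\qquad X_\Phi(0)=x,
\end{equation}
and has the cost
\begin{equation}\label{cost}
J(\Phi)=\E\Big[\int_0^T\big[f(t,X_\Phi(t))+g(\Phi(t,X_\Phi(t)))\big]\d t+h(X_\Phi(T))\Big].
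\end{equation}
Problem $(\mathcal P)$ asks for a minimizer of $J$ in a given class $\mathcal U$ of uniformly Lipschitz feedbacks.

Problems of this type were solved by Lisei (2002) for the stochastic Navier--Stokes equation and by Cipriano and Pereira (2019) for second grade fluids. Coayla-Teran et al.\ (2020) treated locally monotone equations under a strong monotonicity assumption, with weakly lower semicontinuous costs and $h$ defined on $\H$. The work closest to ours is Zong (2025), where the drift is only \emph{fully local monotone}:
\[
2\langle A(t,u)-A(t,v),u-v\rangle\le[f_A(t)+\rho(u)+\eta(v)]\,\|u-v\|_\H^2 .
\]

We prove Zong's main result (his Theorem 4.6) for all the equations and admissible classes that he considers, but with a correction to the assumptions on the cost. \emph{As printed, that theorem is false.} It requires only that $f$ and $h$ be lower semicontinuous for the norm of $\V$, and Proposition \ref{counter} shows that this is insufficient for each of them. Our Theorem \ref{main} keeps his assumption on $g$. It keeps his assumption on $f$ when $A$ satisfies Browder's condition (S), and otherwise requires weak lower semicontinuity on $\V$. The terminal cost is taken lower semicontinuous on $\H$, the space in which $X_\Phi(T)$ lives, and may be infinite. Remark \ref{terminal} deals with terminal costs given on $\V$.

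The variational theory of the state equation goes back to Pardoux (1975) and Krylov and Rozovskii (1979). When $\rho=0$, Liu and R\"ockner (2010) identified the weak limit of the Galerkin scheme by Minty's argument with an exponential weight, a device used for the Navier--Stokes equation by Menaldi and Sritharan (2002). The case where $\rho$ and $\eta$ are both present was settled by R\"ockner, Shang and Zhang (2024), by means of tightness, Skorokhod representation, pseudo-monotonicity and the Yamada--Watanabe theorem. They also treat weaker monotonicity conditions and gradient-dependent noise, which we do not. Zong repeats their construction for \eqref{state}. He then follows Lisei in studying the dependence on $\Phi$ through auxiliary equations, Kolmogorov's continuity test and Dubinsky's compactness theorem.

Two observations replace all of these tools. First, let $u$ and $v$ lie in a ball of $\H$. If $\|u\|_\V$ is much larger than $\|v\|_\V$, coercivity makes $\langle A(t,u)-A(t,v),u-v\rangle$ negative. If it is not, $\rho(u)$ is bounded in terms of $v$. Thus $\rho$ can be eliminated, and after a cutoff of the noise the weighted Minty argument applies. The coercivity estimate behind this is familiar from proofs of pseudo-monotonicity, as in Liu (2011) and R\"ockner, Shang and Zhang (2024), but we have not seen it used to remove $\rho$. Second, weakly convergent feedbacks converge strongly in $\V^*$. One application of It\^o's formula to the difference of two states therefore gives both uniqueness and continuous dependence on the control. The conclusion then follows by the direct method, as in Lisei (2002).

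Section 2 lists the hypotheses and the two classical results that we quote. Section 3 solves the state equation, and Section 4 solves $(\mathcal P)$. Section 5 contains applications and the counterexamples.

\section{Preliminaries}

Fix $\beta\in(1,\infty)$, $\beta'=\beta/(\beta-1)$, functions $f_A,g_B\in L^1(0,T;\R_+)$ and constants $c>0$, $C,\alpha,\zeta\ge0$. The next two hypotheses are required for a.e.\ $t$ and all $u,v,e\in\V$. After a modification on a null set, they hold for every $t$.

\begin{hypothesis}\label{hA}
The drift has the following properties.
\begin{itemize}
\item[(A.1)] The function $\lambda\mapsto\langle A(t,u+\lambda v),e\rangle$ is continuous on $\R$.
\item[(A.2)] $2\langle A(t,u)-A(t,v),u-v\rangle\le[f_A(t)+\rho(u)+\eta(v)]\|u-v\|_\H^2$, where
\[|\rho(u)|+|\eta(u)|\le C(1+\|u\|_\V^\beta)(1+\|u\|_\H^\zeta).\]
\item[(A.3)] $2\langle A(t,u),u\rangle\le f_A(t)(1+\|u\|_\H^2)-c\|u\|_\V^\beta$.
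\item[(A.4)] $\|A(t,u)\|_{\V^*}^{\beta'}\le(f_A(t)+C\|u\|_\V^\beta)(1+\|u\|_\H^\alpha)$.
\end{itemize}
\end{hypothesis}

\begin{hypothesis}\label{hB}
The noise coefficient has the following properties.
\begin{itemize}
\item[(B.1)] $\|B(t,u)-B(t,v)\|_{L_2}^2\le[f_A(t)+\rho(u)+\eta(v)]\|u-v\|_\H^2$.
\item[(B.2)] $\|B(t,u)\|_{L_2}^2\le g_B(t)(1+\|u\|_\H^2)$.
\end{itemize}
\end{hypothesis}

We write $\Phi_n\wto\Phi$ if $\Phi_n(t,u)\to\Phi(t,u)$ weakly in $\H$ for every $(t,u)\in[0,T]\times\H$.

\begin{hypothesis}\label{hC}
$\mathcal U$ is a nonempty set of maps $[0,T]\times\H\to\H$ with the following properties.
\begin{itemize}
\item[(C.1)] There is a constant $L$ such that every $\Phi\in\mathcal U$ satisfies
\[\|\Phi(0,0)\|_\H\le L,\qquad\|\Phi(t,u)-\Phi(s,v)\|_\H\le L(|t-s|+\|u-v\|_\H).\]
\item[(C.2)] If $\Phi_n\in\mathcal U$ and $\Phi_n\wto\Phi$, then $\Phi\in\mathcal U$.
\end{itemize}
\end{hypothesis}

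\begin{remark}\label{compare}
Hypotheses 2.2, 2.4 and 2.6 of Zong (2025) imply these three. His admissible class is defined by upper bounds on
\begin{gather*}
\|\Phi(0,0)\|_\H,\qquad\|\Phi(t,u)-\Phi(s,v)\|_\H,\qquad\|\Phi(t,u)\|_\H,\\
(\Phi(t,u),u),\qquad(\Phi(t,u)-\Phi(t,v),u-v).
\end{gather*}
The bounds are common to the class, as his compactness lemma requires. The first two give (C.1), and all five survive weak limits, which gives (C.2).
\end{remark}

Following Browder (1968), we say that $A(t,\cdot)$ satisfies \emph{condition} (S) if
\[
u_n\wto u\text{ in }\V\quad\text{and}\quad\langle A(t,u_n)-A(t,u),u_n-u\rangle\to0\qquad\Longrightarrow\qquad\|u_n-u\|_\V\to0 .
\]
Lower semicontinuity is always meant in the sequential sense.

\begin{hypothesis}\label{hF}
The functions $f:[0,T]\times\V\to[0,\infty]$ and $g,h:\H\to[0,\infty]$ are Borel, and:
\begin{itemize}
\item[(F.1)] $g$ is weakly lower semicontinuous, and $h$ is norm lower semicontinuous, on $\H$.
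\item[(F.2)] For a.e.\ $t$, either $f(t,\cdot)$ is weakly lower semicontinuous on $\V$, or it is norm lower semicontinuous on $\V$ and $A(t,\cdot)$ satisfies (S).
\end{itemize}
\end{hypothesis}

Put $A_\Phi=A+\Phi$ and $F=f_A+g_B+C_0$, where $C_0\ge1$ is a large constant. Since (C.1) gives linear growth, uniformly in $\Phi\in\mathcal U$ we have
\begin{gather}
2\langle A_\Phi(t,u),u\rangle+\|B(t,u)\|_{L_2}^2+c\|u\|_\V^\beta\le F(t)(1+\|u\|_\H^2),\label{coer}\\
\|A_\Phi(t,u)\|_{\V^*}^{\beta'}\le C_r(F(t)+\|u\|_\V^\beta)\qquad\text{if }\|u\|_\H\le r.\label{growth}
\end{gather}
The constants $C$, $C_r$ may change from line to line but never depend on the control. We often omit the time variable.

Apart from textbook functional analysis and stochastic calculus, we use only the following two results.

\medskip\noindent\textbf{(I) It\^o's formula} (Krylov and Rozovskii (1979); see Liu and R\"ockner (2015), Theorem 4.2.5, and for the localized form Gy\"ongy and \v Si\v ska (2017), Theorem 2.1). \emph{Let $y,a,b$ be progressively measurable, with paths a.s.\ in $L^\beta(0,T;\V)$, $L^{\beta'}(0,T;\V^*)$ and $L^2(0,T;L_2)$, respectively. Let $Y(0)\in\H$, and suppose that $Y(t)=Y(0)+\int_0^ta\d s+\int_0^tb\d W$ equals $y(t)$ for a.e.\ $(t,\omega)$. Then $Y$ is a.s.\ continuous in $\H$, and}
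\[
\mathrm d\|Y\|_\H^2=\big(2\langle a,Y\rangle+\|b\|_{L_2}^2\big)\d t+2(Y,b\d W).
\]

\noindent\textbf{(II) Finite-dimensional equations} (Krylov's theorem; see Liu and R\"ockner (2015), Theorem 3.1.1). \emph{Let $a(t,y)$ and $b(t,y)$, $y\in\R^m$, be Borel and continuous in $y$. Suppose that for each $r\geq1$ there is $k_r\in L^1(0,T)$ such that, for $|y|,|z|\le r$,}
\[
|a(t,y)|+|b(t,y)|^2\le k_r(t),\qquad 2(a(t,y)-a(t,z),y-z)+|b(t,y)-b(t,z)|^2\le k_r(t)|y-z|^2 .
\]
\emph{Suppose also that $2(a(t,y),y)+|b(t,y)|^2\le k_1(t)(1+|y|^2)$ for all $y$. Then the It\^o equation with drift $a$, diffusion matrix $b$ and finite-dimensional noise has a unique strong solution on $[0,T]$ from every initial point.}

\section{Well-posedness results}

In this section we assume Hypotheses \ref{hA}--\ref{hC}. Compactness of the embedding $\V\subset\H$ is not used.

\begin{definition}
A \emph{solution} of \eqref{state} is an adapted process on the given stochastic basis whose paths lie a.s.\ in $C([0,T];\H)\cap L^\beta(0,T;\V)$ and satisfy the integrated form of \eqref{state} in $\V^*$.
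\end{definition}

\begin{theorem}\label{wp}
Under Hypotheses \ref{hA}--\ref{hC}, equation \eqref{state} has a pathwise unique solution $X=X_\Phi$ for each $\Phi\in\mathcal U$. For every $p\ge2$ there is $C_p$, independent of $\Phi$, such that
\begin{equation}\label{energy}
\E\Big[\sup_{t\le T}\|X(t)\|_\H^p+\Big(\int_0^T\|X\|_\V^\beta\d t\Big)^{p/2}\Big]\le C_p(1+\|x\|_\H^p).
\end{equation}
\end{theorem}

For $R\in(\|x\|_\H,\infty]$ we cut off the noise by setting
\[
B_R(t,u)=\min\{1,(R+1-\|u\|_\H)^+\}\,B(t,u),
\]
so that $B_\infty=B$. Let $(\mathrm E_{\Phi,R})$ denote equation \eqref{state} with $B_R$ in place of $B$. We also put
\[
\delta(t,u,v)=\langle A(t,u)-A(t,v),u-v\rangle,\qquad D(t,u,v)=\|u-v\|_\H^2+|\delta(t,u,v)| .
\]
The first lemma is the key step: its function $K_r$ does not depend on $u$.

\begin{lemma}\label{onesided}
For every $r>0$ there is a constant $\kappa_r$ such that, with $K_r(t,v)=\kappa_r(F(t)+\|v\|_\V^\beta)$,
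\begin{gather}
\delta(t,u,v)+\tfrac c4\|u\|_\V^\beta\le K_r(t,v),\label{key1}\\
2\langle A_\Phi(u)-A_\Phi(v),u-v\rangle+\|B_R(u)-B_R(v)\|_{L_2}^2+D(t,u,v)\le K_r(t,v)\|u-v\|_\H^2\label{key2}
\end{gather}
for all $t$, $R$, $\Phi\in\mathcal U$ and all $u,v\in\V$ with $\|u\|_\H,\|v\|_\H\le r$.
\end{lemma}

\begin{proof}
By (A.3), $\langle A(u),u\rangle+\langle A(v),v\rangle\le C_rF-\frac c2\|u\|_\V^\beta$. By (A.4) and Young's inequality, each of $|\langle A(u),v\rangle|$ and $|\langle A(v),u\rangle|$ is at most $\frac c8\|u\|_\V^\beta+C_r(F+\|v\|_\V^\beta)$. Adding these bounds gives \eqref{key1}.

Let $\gamma=\|B_R(u)-B_R(v)\|_{L_2}^2$. The cutoff factor takes values in $[0,1]$ and is $1$-Lipschitz on $\H$. Hence (A.2), (B.1) and (B.2) give
\begin{equation}\label{twosided}
\gamma\le C_rF,\qquad\delta^++\gamma\le C_r(F+\|u\|_\V^\beta+\|v\|_\V^\beta)\|u-v\|_\H^2 .
\end{equation}
The left side of \eqref{key2} is at most $2\delta+|\delta|+\gamma+(2L+1)\|u-v\|_\H^2$, so it suffices to estimate $2\delta+|\delta|+\gamma$. If $\delta+\gamma\le0$, this quantity equals $\delta+\gamma\le0$. Otherwise $\delta>-C_rF$, and \eqref{key1} yields $\|u\|_\V^\beta\le C_r(F+\|v\|_\V^\beta)$. Inserting this in \eqref{twosided}, we get
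\[
2\delta+|\delta|+\gamma\le3(\delta^++\gamma)\le C_r(F+\|v\|_\V^\beta)\|u-v\|_\H^2 .\qedhere
\]
\end{proof}

Next comes the usual energy estimate. By \eqref{coer} and (B.2), it applies to all solutions of $(\mathrm E_{\Phi,R})$ and to the Galerkin approximations below.

\begin{lemma}\label{lenergy}
Let $Y$ be as in \textup{(I)}, with $\|Y(0)\|_\H\le\|x\|_\H$. Suppose that $2\langle a,Y\rangle+\|b\|_{L_2}^2+c\|Y\|_\V^\beta$ and $\|b\|_{L_2}^2$ are both at most $F(1+\|Y\|_\H^2)$. Then $Y$ satisfies \eqref{energy}, with $C_p$ depending only on $p$, $c$ and $\int_0^TF\d t$.
\end{lemma}

\begin{proof}
Let $S(t)=1+\sup_{s\le t}\|Y(s)\|_\H^2+c\int_0^t\|Y\|_\V^\beta\d s$ and $M=2\int_0^\cdot(Y,b\d W)$. By (I),
\[
S(t)\le2\Big(1+\|x\|_\H^2+\int_0^tFS\d s+\sup_{s\le t}|M(s)|\Big),\qquad[M]_t\le4\int_0^tFS^2\d s .
\]
Let $p\ge4$, and let $S_N$ be $S$ stopped when it first reaches $[N,\infty)$. The Burkholder--Davis--Gundy inequality and H\"older's inequality for the measure $F\d s$ give
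\[
\E S_N(t)^{p/2}\le C(1+\|x\|_\H^p)+C\int_0^tF(s)\,\E S_N(s)^{p/2}\d s .
\]
Apply Gronwall's lemma and let $N\to\infty$. The case $2\le p<4$ follows by Jensen's inequality.
\end{proof}

The following comparison will give uniqueness, the removal of the cutoff and continuous dependence on the control. For a process $v$ with paths in $L^\beta(0,T;\V)$, define the strictly positive weight
\[
w_{r,v}(t)=\exp\Big(-\int_0^tK_r(s,v(s))\d s\Big).
\]

\begin{lemma}\label{comparison}
Let $X$ solve $(\mathrm E_{\Phi,R})$ and $X'$ solve $(\mathrm E_{\Psi,R'})$, where $\Phi,\Psi\in\mathcal U$. For finite $r\le R\wedge R'$, put $\tau=T\wedge\inf\{t:\|X(t)\|_\H\vee\|X'(t)\|_\H\ge r\}$. Then
\[
\E\Big[w_{r,X}(T)\Big(\|X'(\tau)-X(\tau)\|_\H^2+\int_0^\tau D(t,X',X)\d t\Big)\Big]\le C\Big(\E\int_0^T\|(\Psi-\Phi)(t,X)\|_{\V^*}^{\beta'}\d t\Big)^{1/\beta'}.
\]
In particular, if $\Psi=\Phi$, then a.s.\ $X'=X$ on $[0,\tau]$.
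\end{lemma}

\begin{proof}
Write $Z=X'-X$ and $w=w_{r,X}$. The drift of $Z$ is $A_\Psi(X')-A_\Psi(X)+(\Psi-\Phi)(X)$. Before $\tau$ neither cutoff is active, so (I) and \eqref{key2} give
\[
w(\tau)\|Z(\tau)\|_\H^2+\int_0^\tau wD(t,X',X)\d t\le2\int_0^T\|(\Psi-\Phi)(X)\|_{\V^*}\|Z\|_\V\d t+M(\tau).
\]
Here $M$ is a local martingale starting at $0$ with $[M]_\tau\le C_r\int_0^TF\d t$, so $\E M(\tau)=0$. Take expectations. On the left use $w\ge w(T)$. On the right use H\"older's inequality and the bound $\E\int_0^T\|Z\|_\V^\beta\d t\le C$ from Lemma \ref{lenergy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wp}]
The estimate is Lemma \ref{lenergy}. Uniqueness follows from Lemma \ref{comparison} with $R=R'=\infty$ and $r\to\infty$. For existence, we first solve $(\mathrm E_{\Phi,R})$ for a fixed finite $R$.

\medskip\noindent\textbf{Step 1: bounded Galerkin approximations.}
Choose an orthonormal basis $\{e_j\}\subset\V$ of $\H$ whose span is dense in $\V$. Let $\PP_m=\sum_{j\le m}\langle\cdot,e_j\rangle e_j$, with range $\H_m$, and let $\Q_m$ be finite-rank orthogonal projections increasing to the identity of $\U$. Consider in $\H_m$ the equation
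\begin{equation}\label{galerkin}
\mathrm dY_m=\PP_mA_\Phi(Y_m)\d t+\PP_mB_R(Y_m)\Q_m\d W,\qquad Y_m(0)=\PP_mx .
\end{equation}
Its coefficients are continuous on $\H_m$. This is clear for the terms with $B_R$ and $\Phi$. For $A$, let $u_k\to u$ in $\H_m$, and let $z$ be a limit point of the bounded sequence $\PP_mA(t,u_k)$. For $e\in\H_m$, (A.2) gives $(z-\PP_mA(t,u-\varepsilon e),e)\le O(\varepsilon)$ as $\varepsilon\downarrow0$, so $z=\PP_mA(t,u)$ by (A.1). The other assumptions of (II) follow from (B.2), \eqref{coer}, \eqref{growth} and \eqref{key2}. Thus $Y_m$ exists, and it satisfies \eqref{energy} uniformly in $m$.

On any time interval where $\|Y_m\|_\H>R+1$, the martingale part of $\|Y_m\|_\H^2$ has constant quadratic variation and is therefore constant. On such an interval \eqref{coer} gives $\frac{\mathrm d}{\mathrm dt}\|Y_m\|_\H^2\le F(1+\|Y_m\|_\H^2)$. By Gronwall's lemma there is a deterministic $r$, independent of $m$, such that a.s.
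\begin{equation}\label{bounded}
\sup_{t\le T}\|Y_m(t)\|_\H\le r-1 .
\end{equation}

\noindent\textbf{Step 2: weak limits.}
For a process $v$ write $\xi_v=(v,A_\Phi(v),B_R(v))$. By \eqref{energy}, \eqref{bounded}, \eqref{growth} and (B.2), the triples $\xi_m:=\xi_{Y_m}$ are bounded in the reflexive space $L^\beta(\V)\times L^{\beta'}(\V^*)\times L^2(L_2)$ of progressively measurable processes on $[0,T]\times\Omega$. Along a subsequence they converge weakly to some $\xi=(Y,a,b)$. Then $B_R(Y_m)\Q_m\wto b$ as well, because $b'\Q_m\to b'$ strongly for each $b'\in L^2(L_2)$.

The Lebesgue and It\^o integrals are bounded linear operators, hence weakly continuous. Testing \eqref{galerkin} with each $e_j$ therefore shows that
\[
Y(t)=x+\int_0^ta\d s+\int_0^tb\d W\qquad\text{for a.e. }(t,\omega).
\]
By (I), the right side is a version of $Y$ that is continuous in $\H$, and we use this version. The bound \eqref{bounded} passes to $Y$ by convexity.

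\medskip\noindent\textbf{Step 3: Minty's argument.}
Let $v\in L^\beta(\V)$ be progressively measurable with $\|v\|_\H\le r$. The weight $\varphi(t)=(T-t)w_{r,v}(t)$ decreases from $T$ to $0$ and satisfies $\varphi'\le-K_r(t,v)\varphi$. On triples whose first entry is bounded in $\H$, consider the quadratic form
\[
\Lambda(\tilde y,\tilde a,\tilde b)=\E\int_0^T\Big[\varphi\big(2\langle\tilde a,\tilde y\rangle+\|\tilde b\|_{L_2}^2\big)+\varphi'\|\tilde y\|_\H^2\Big]\d t .
\]
By \eqref{key2}, $\Lambda(\xi_m-\xi_v)\le0$. Apply It\^o's formula to $\varphi\|Y_m\|_\H^2$ and to $\varphi\|Y\|_\H^2$. Since projections do not increase Hilbert--Schmidt norms, we obtain
\[
\Lambda(\xi_m)\ge-T\|\PP_mx\|_\H^2\ge-T\|x\|_\H^2=\Lambda(\xi).
\]
The difference $\Lambda(\xi_m-\xi_v)-\Lambda(\xi_m)$ is affine in $\xi_m$ and converges to $\Lambda(\xi-\xi_v)-\Lambda(\xi)$. For its term $\E\int_0^T\varphi'(Y_m,v)\d t$, this uses \eqref{bounded} and the approximation of $\varphi'v$ in $L^1(\H)$ by bounded processes. Consequently
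\begin{equation}\label{minty}
\Lambda(\xi-\xi_v)=\lim_{m\to\infty}\big[\Lambda(\xi_m-\xi_v)-\Lambda(\xi_m)+\Lambda(\xi)\big]\le0 .
\end{equation}

The choice $v=Y$ gives $b=B_R(Y)$. Next take $v=Y-\varepsilon\chi e_j$, where $0<\varepsilon\le1$ and $\chi=\operatorname{sgn}\langle a-A_\Phi(Y),e_j\rangle$. Since $\int_0^T|\varphi'|\d t=T$, inequality \eqref{minty} implies
\[
2\,\E\int_0^T(T-t)\,w_{r,v}\,\chi\,\langle a-A_\Phi(Y-\varepsilon\chi e_j),e_j\rangle\d t\le\varepsilon T .
\]
Let $\varepsilon\to0$, using (A.1), (C.1), \eqref{growth} and dominated convergence. We get
\[
\E\int_0^T(T-t)\,w_{r,Y}\,|\langle a-A_\Phi(Y),e_j\rangle|\d t\le0
\]
for every $j$. Hence $a=A_\Phi(Y)$, and $X^R:=Y$ solves $(\mathrm E_{\Phi,R})$.

\medskip\noindent\textbf{Step 4: removal of the cutoff.}
Let $R$ run through the integers above $\|x\|_\H$. By Lemma \ref{comparison} with $r=R$, the processes $X^{R'}$, $R'\ge R$, coincide a.s.\ on the event $\{\sup_t\|X^R(t)\|_\H<R\}$. By Lemma \ref{lenergy}, this event has probability at least $1-C/R^2$. So there is an adapted process $X$ such that, almost surely, $X^R=X$ and $B_R(X^R)=B(X)$ for all large $R$. The stochastic integrals then converge in probability, and $X$ solves \eqref{state}.
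\end{proof}

\section{Existence of optimal controls}

We keep Hypotheses \ref{hA}--\ref{hC}, and from now on we use the compactness of $\V\subset\H$. The first lemma is the Arzel\`a--Ascoli argument of Lisei (2002).

\begin{lemma}\label{compact}
Every sequence $(\Phi_n)$ in $\mathcal U$ has a subsequence with $\Phi_{n_k}\wto\Phi$ for some $\Phi\in\mathcal U$.
\end{lemma}

\begin{proof}
By (C.1), the sequence $\Phi_n(t,u)$ is bounded in $\H$ for each $(t,u)$. A diagonal subsequence therefore converges weakly at all points of a countable dense subset of $[0,T]\times\H$. The common Lipschitz bound extends the weak convergence to every point, and the limit lies in $\mathcal U$ by (C.2).
\end{proof}

\begin{theorem}\label{stability}
Let $\V\subset\H$ be compact and assume Hypotheses \ref{hA}--\ref{hC}. Suppose that $\Phi_n\wto\Phi$ in $\mathcal U$, and write $X_n=X_{\Phi_n}$, $X=X_\Phi$. Then, along a subsequence, $X_n(T)\to X(T)$ in $\H$ a.s., and for a.e.\ $(t,\omega)$
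\begin{equation}\label{conv}
D(t,X_n(t),X(t))\to0,\qquad X_n(t)\wto X(t)\text{ in }\V,\qquad\Phi_n(t,X_n(t))\wto\Phi(t,X(t))\text{ in }\H .
\end{equation}
\end{theorem}

\begin{proof}
The embedding $\H\subset\V^*$ is the adjoint of a compact operator, so it is compact. Hence $\|(\Phi_n-\Phi)(t,X(t))\|_{\V^*}\to0$ pointwise. This quantity is at most $C(1+\|X(t)\|_\H)$, so \eqref{energy} and dominated convergence give
\[
\E\int_0^T\|(\Phi_n-\Phi)(t,X)\|_{\V^*}^{\beta'}\d t\to0 .
\]
Put $N_n=\|X_n(T)-X(T)\|_\H^2+\int_0^TD(t,X_n,X)\d t$. Fix $r$ and apply Lemma \ref{comparison} to $X$ and $X_n$, with stopping time $\tau_n$. The weight $w_{r,X}(T)$ is positive and does not depend on $n$, so $N_n\mathbf 1_{\{\tau_n=T\}}\to0$ in probability. By \eqref{energy}, $\P(\tau_n<T)\le C/r^2$ for all $n$. As $r$ is arbitrary, $N_n\to0$ in probability.

By the Borel--Cantelli lemma, we may pass to a subsequence with $\sum_nN_n<\infty$ a.s. This gives the convergence at time $T$ and the first limit in \eqref{conv}. Fix a point $(t,\omega)$ where that limit holds. There $X_n(t)\to X(t)$ in $\H$, and \eqref{key1} shows that $X_n(t)$ is bounded in $\V$. The second limit follows by reflexivity. The third follows from $\Phi_n\wto\Phi$ and $\|\Phi_n(t,X_n)-\Phi_n(t,X)\|_\H\le L\|X_n-X\|_\H$.
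\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\V\subset\H$ be compact, and assume Hypotheses \ref{hA}--\ref{hC} and \ref{hF}. Then for every $x\in\H$ there is $\Phi^*\in\mathcal U$ with $J(\Phi^*)=\inf_{\mathcal U}J$.
\end{theorem}

\begin{proof}
Take a minimizing sequence $(\Phi_n)$. After passing to a subsequence, we have $\Phi_n\wto\Phi^*\in\mathcal U$ by Lemma \ref{compact}, and the conclusions of Theorem \ref{stability} hold with $X=X_{\Phi^*}$. At times when $A(t,\cdot)$ satisfies (S), the first two limits in \eqref{conv} give $X_n(t)\to X(t)$ in the norm of $\V$. Hence, under either alternative in (F.2), for a.e.\ $(t,\omega)$
\[
f(t,X)+g(\Phi^*(t,X))\le\liminf_{n\to\infty}\big[f(t,X_n)+g(\Phi_n(t,X_n))\big].
\]
Also $h(X(T))\le\liminf_nh(X_n(T))$ a.s. By Fatou's lemma, $J(\Phi^*)\le\liminf_nJ(\Phi_n)=\inf_{\mathcal U}J$.
\end{proof}

\begin{remark}
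The same proof allows $f+g$ to be replaced by a joint Borel cost $\ell:[0,T]\times\V\times\H\to[0,\infty]$. It suffices that $\ell(t,u,z)\le\liminf_n\ell(t,u_n,z_n)$ whenever $u_n\wto u$ in $\V$ and $z_n\wto z$ in $\H$. Under (S), this is needed only when $u_n\to u$ in the norm of $\V$.
\end{remark}

\begin{remark}\label{terminal}
A terminal cost $h:\V\to\R_+$ is covered in each of the following cases.

(a) \emph{$h$ is lower semicontinuous for the norm of $\H$.} This holds, for example, if $h$ is weakly lower semicontinuous on $\V$ and has bounded sublevel sets. The formula
\[
\bar h(u)=\sup_{\varepsilon>0}\inf\{h(v):v\in\V,\ \|v-u\|_\H<\varepsilon\}
\]
then defines an extension to $\H$ that satisfies (F.1).

(b) \emph{$h$ is norm lower semicontinuous on $\V$, and the variables $X_\Phi(T)$, $\Phi\in\mathcal U$, are $\V$-valued with tight laws on $\V$.} On a compact subset of $\V$, the identity is uniformly continuous from the $\H$-norm to the $\V$-norm. So $X_n(T)\to X(T)$ in $\V$ in probability, and the proof of Theorem \ref{main} applies along a further subsequence.
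\end{remark}

\section{Applications}

By Remark \ref{compare}, Theorem \ref{main} applies to every controlled equation that satisfies the hypotheses of Zong (2025). If $f(t,\cdot)$ is convex and norm lower semicontinuous on $\V$, it is weakly lower semicontinuous, and nothing more is required of $A$. A typical cost is
\[
f(t,u)=\|u-z(t)\|_\V^2,\qquad g(u)=\|u\|_\H^2,\qquad h(u)=\|u-z(T)\|_\H^2,
\]
with a Borel target $z:[0,T]\to\V$. One may equally take $h(u)=\|u-z(T)\|_\V^2$, extended by $+\infty$ outside $\V$.

Condition (S) holds whenever (A.2) remains true with a term $\nu\|u-v\|_\V^q$, where $\nu,q>0$, added on the left. Indeed, if $u_n\wto v$ in $\V$, the right side of (A.2) with $u=u_n$ tends to zero by compactness. Examples are the two-dimensional Navier--Stokes equation and the $p$-Laplace equation with $p\ge2$, on bounded domains. For such equations every nonnegative Borel running cost that is norm lower semicontinuous on $\V$ is allowed.

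\subsection{A controlled quasilinear equation without optimal controls}

Let $\H=L^2(0,\pi)$ and $\V=H_0^1(0,\pi)$, with $\|u\|_\V=\|u'\|_\H$. Take $T=1$, $x=0$, $B=0$ and
\[
\langle A(t,u),v\rangle=-\int_0^\pi\big[\sigma(u')+\mu(t)u'\big]v'\d z,\qquad\sigma(s)=(|s|-1)^+\operatorname{sgn}s,
\]
where $\mu:[0,1]\to[0,1]$ is nonincreasing. The function $\sigma$ is continuous and nondecreasing, with $|\sigma(s)|\le|s|$ and $s\sigma(s)\ge(s^2-1)/2$. Hence Hypothesis \ref{hA} holds with $\beta=2$ and $\rho=\eta=0$. This operator belongs to the quasilinear class in Section 5 of Zong (2025).

Let $\mathcal U$ satisfy Hypothesis \ref{hC} and contain all constant maps of sufficiently small norm. Zong's class has this property, for instance when $f_\Phi\equiv1$ and $C=1$ in his Hypothesis 2.6. Let $g(u)=\|u\|_\H^2$.

\begin{proposition}\label{counter}
In this setting, problem $(\mathcal P)$ has no solution in either of the following cases:
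\begin{itemize}
\item[(i)] $\mu=0$, $f(t,u)=\big|\|u\|_\V^2-\frac\pi2t^2\big|$ and $h=0$;
\item[(ii)] $\mu(t)=(1-t)^2$, $f=0$ and $h(u)=\big|\|u\|_\V^2-\frac\pi2\big|$ on $\V$, with any nonnegative Borel extension to $\H$.
\end{itemize}
\end{proposition}

\begin{proof}
The functions $\psi_n(z)=n^{-1}\sin nz$ satisfy $|\psi_n'|\le1$, $\|\psi_n\|_\V^2=\pi/2$ and $\|\psi_n\|_\H^2=\pi/(2n^2)$. For $|y|\le1$ we therefore have $A(t,y\psi_n)=-n^2\mu(t)y\psi_n$. Put
\[
y_n(t)=c_n\int_0^t\exp\Big(-n^2\int_{t-s}^t\mu(\theta)\d\theta\Big)\d s,
\]
with $c_n>0$ chosen so that $y_n(1)=1$. Then $y_n'=-n^2\mu y_n+c_n$. Since $\mu$ is nonincreasing, $y_n$ increases from $0$ to $1$. So $y_n\psi_n$ is the state of the constant control $\Phi_n=c_n\psi_n$.

In case (i), $c_n=1$ and $y_n(t)=t$. In case (ii),
\[
c_n^{-1}=\int_0^1e^{-n^2s^3/3}\d s\ge e^{-1/3}n^{-2/3}.
\]
In both cases the running and terminal state costs vanish, and $J(\Phi_n)=\|\Phi_n\|_\H^2=\pi c_n^2/(2n^2)\to0$. Thus $\Phi_n\in\mathcal U$ for large $n$, and $\inf_{\mathcal U}J=0$.

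Suppose that $J(\Phi)=0$. Then $\Phi(t,X_\Phi(t))=0$ for a.e.\ $t$, so $\frac{\mathrm d}{\mathrm dt}\|X_\Phi\|_\H^2=2\langle A(t,X_\Phi),X_\Phi\rangle\le0$ and $X_\Phi=0$. But then $J(\Phi)=\pi/6$ in case (i) and $J(\Phi)=\pi/2$ in case (ii), a contradiction.
\end{proof}

In both cases $f$ and $h$ are continuous for the norm of $\V$, the functional $X\mapsto\int_0^1f(t,X)\d t$ is continuous on $L^2(0,1;\V)$, and $g$ is convex and continuous. So both satisfy all the assumptions of Theorem 4.6 in Zong (2025). The step that fails there is the convergence of the states in the norm of $\V$ (his Theorem 4.5): here $\Phi_n\to0$ uniformly, while $\|X_{\Phi_n}(1)\|_\V^2=\pi/2$. Case (i) shows that (S) cannot be deleted from (F.2). In case (ii), $A(t,\cdot)$ satisfies (S) for every $t<1$. Hence, even under (S), the norm of $\H$ cannot be replaced by that of $\V$ in the assumption on $h$.

\end{document}
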